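# Who Gets the Perturbation? A Selection–Mutation Law for Mini-Batch Focal-SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Focal-SAM flattens all classes of a long-tailed dataset with one shared perturbation, which it steers with class weights. We ask how mini-batch training divides this perturbation among the classes. The known limiting flows for Sharpness-Aware Minimization (SAM) cover batch size one and the full batch, and do not answer this. We solve the problem in a high-dimensional model with shared and class-private parameters. The shares of the classes converge to the equilibrium of Kingman's selection–mutation model. For batch size $b$ the error is $O(b^{-1/2})$, and away from an explicit threshold it is uniform in the number and rarity of the classes. With fully shared parameters, the algorithm reduces the mean cube of the weighted class curvatures. With private parameters, a rare class that crosses the threshold increases its share by a factor of order $b$. At a critical focal exponent, equally sharp tail classes receive nearly equal shares, whatever their relative frequencies.

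## 1. Introduction

On long-tailed data, tail classes tend to end in sharper regions of the loss than head classes (Rangwani et al., 2022). Several variants of SAM (Foret et al., 2021) address this. ImbSAM perturbs only the tail (Zhou et al., 2023a), and CC-SAM uses one perturbation per class (Zhou et al., 2023b). Focal-SAM (Li et al., 2025) keeps a single perturbation and gives the sharpness of a class of frequency $\pi_i$ the weight $(1-\pi_i)^\gamma$.

A single perturbation has a fixed norm, so the classes compete for it. It points toward the samples with the largest weighted residuals. Near a minimum, those residuals were themselves created by earlier perturbations. The weights therefore act through a feedback loop, and we ask: *what share of the perturbation does each class end up with?*

We answer this for the unmodified Focal-SAM update in a solvable model. The results allow any positive weights, so they include plain SAM. Our contributions are:

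- **An explicit law for the shares and for the motion along the minima** (Thm. 4.1). To our knowledge, no such law was known at batch sizes between the two extremes treated by Wen et al. (2023).
- **A sharp threshold for rare classes** (Thm. 4.2). When a rare class appears in a batch, it receives a fraction $\Theta(1/b)$ of the perturbation below the threshold and an explicit constant fraction above it.
- **Consequences for the focal weights** (Sec. 5). A critical exponent equalizes the tail. In a two-class trade-off where the objective calls for $\gamma=1$, the algorithm needs $\gamma\le1/3$.

## 2. Related Work

### 2.1 SAM for Long-Tailed Learning

Zhou et al. (2023a) and Lyu et al. (2025) argue that head classes dominate SAM's perturbation because they have more samples. Deng and Pang (2026) use class-wise sharpness to adapt the sampler, and analyze it through an assumed diffusion. Springer et al. (2024) observe that SAM evens out the weights of examples. We derive the division among classes from the update rule.

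### 2.2 Dynamics of SAM

The closest work is Wen et al. (2023). Along a manifold of minima, they prove that full-batch SAM reduces the top Hessian eigenvalue and that single-sample SAM reduces the trace. They note that the alignment behind both results need not hold for mini-batches. Bartlett et al. (2023) also analyze the full-batch oscillation.

The SDE models of Compagnoni et al. (2023) and Luo et al. (2025) allow mini-batches, but their gradient-norm regularizer vanishes on interpolating minima. Luo et al. (2024) retain the next term. It depends on the direction of the mini-batch gradient, which is the unknown here.

### 2.3 Selection and Mutation

The equilibrium we find, and its condensation on the fittest type, are due to Kingman (1978); see also Dereich and Mörters (2013). Our contribution is to prove that Focal-SAM reaches it. The proof borrows the reduction of SGD to summary statistics (Ben Arous et al., 2022), averaging by occupation measures (Kurtz, 1992), and a Volterra-type test function from competition models (Hsu, 1978).

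## 3. Motivation

### 3.1 Problem Setup

**Model.** We use a random, high-dimensional version of the valley example of Wen et al. (2023, Fig. 1). The parameters are $w=(z,x)$, with $z\in\mathbb R^k$ and
$$x=(x_0,x_1,\dots,x_C)\in\mathbb R^D\times(\mathbb R^d)^C.$$
The large block $x_0$ is shared, like a backbone. The block $x_i$ is private to class $i$.

Fix an overlap $\theta\in(0,1]$ and frequencies $\pi_i>0$. A sample has a label $y\sim\pi$ and a unit feature vector $e$. Block $0$ of $e$ is $\sqrt\theta\,\zeta$, block $y$ is $\sqrt{1-\theta}\,\xi$, and the other blocks vanish. Here $\zeta$ and $\xi$ are independent uniform unit vectors. If $\theta=1$ we omit the private blocks. The loss is
$$\ell(w;e,y)=\tfrac12h_y(z)\langle e,x\rangle^2. \tag{1}$$
Each $h_i$ is $C^2$, bounded above and away from zero, with bounded first and second derivatives. The minima form the manifold $x=0$, where $h_i(z)$ is the Hessian trace of a sample of class $i$.

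**Algorithm.** Let $a_i>0$ be the class weights, such as $(1-\pi_i)^\gamma$. Put
$$t_i=a_ih_i,\qquad c_i=t_i^2\in[\underline c,\bar c].$$
Each step draws $b$ fresh samples and forms $L_B=\frac1b\sum_j\ell_j$ and $L_B^\gamma=\frac1b\sum_ja_{y_j}\ell_j$. For fixed $\lambda,\rho>0$, Focal-SAM updates
$$w^+=w-\eta\big[\nabla L_B(w)+\lambda\nabla L_B^\gamma(w+\hat\epsilon)-\lambda\nabla L_B^\gamma(w)\big],\qquad \hat\epsilon=\rho\frac{\nabla L_B^\gamma(w)}{\|\nabla L_B^\gamma(w)\|}. \tag{2}$$
We study the late phase of training, so we start from a fixed $z^0$ with $\|x^0\|\le\eta$ and $x_0^0\ne0$. We run $N=\lfloor T/\tau\rfloor$ steps, where $T>0$ is fixed and $\tau=\eta\lambda\rho^2/(2b)$. We abbreviate
$$\operatorname{Lim}=\limsup_{d\to\infty,\ D/d\to\infty}\ \limsup_{\eta\to0}.$$

**Shares.** Let $\hat\epsilon_x$ be the $x$-component of $\hat\epsilon$. The share of class $i$ at step $n$ is
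$$\hat S_i^n=\rho^{-2}\,E\Big[\sum_{j:y_j=i}\langle e_j,\hat\epsilon_x\rangle^2\,\Big|\,w^n\Big].$$
The shares sum to one in the limit. Up to $O(\|x\|)$, the class-wise sharpness of Li et al. (2025), evaluated on the batch at $\hat\epsilon$, has mean $\rho^2h_i\hat S_i/(2b)$.

### 3.2 Limitations of Existing Predictions

**The objective.** On the minima and for small $\rho$, the population focal sharpness is asymptotic to
$$\frac{\rho^2}2\max\Big\{\frac\theta D\sum_i\pi_it_i,\ \frac{1-\theta}d\max_i\pi_it_i\Big\}. \tag{3}$$

**Batch size one.** A lone sample receives the whole perturbation. The shares are then $\pi_i$, and $z$ follows the gradient flow of $\sum_i\pi_it_i$ (see Lem. A.1).

Both predictions depend on a class only through $\pi_it_i$. They suggest that a class 100 times rarer must be 100 times sharper to have the same influence. We show that this fails for $1\ll b\ll d$.

## 4. Methodology

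### 4.1 The Selection–Mutation Law

Let $M=\sum_i\pi_ic_i$ and $p_i=\pi_ic_i/M$. For $\theta<1$, define the **equilibrium shares**
$$U_i=\frac{\theta p_i}{1-\kappa_i},\qquad \kappa_i=\frac{(1-\theta)c_i}{\Lambda}, \tag{4}$$
where $\Lambda>(1-\theta)\max_ic_i$ is determined by $\sum_iU_i=1$. On this range the sum decreases from $\infty$ to $\theta$ with negative derivative. Hence $\Lambda$ is unique and smooth in $c$. Summing $U_i(1-\kappa_i)=\theta p_i$ gives
$$\Lambda=\sum_ic_iU_i,\qquad U_i=(1-\theta)\frac{c_iU_i}{\Lambda}+\theta p_i. \tag{5}$$
For $\theta=1$ we set $U=p$ and $\kappa_i=0$.

Eq. (5) is Kingman's balance, with fitness $c_i$ and mutation rate $\theta$. Intuitively, each step overshoots and creates new residuals for class $i$ in proportion to $c_iU_i$. A fraction $1-\theta$ stays in the private block and raises that class's share. The rest enters the shared block and reaches every class.

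### 4.2 Shares and Limiting Flow of Focal-SAM

The error in our main result is governed by $\chi=\sum_iU_i^2/\pi_i$. Since $\chi\le\max_iU_i/\pi_i$, we have
$$1\le\chi\le\min\Big\{\frac1{\min_i\pi_i},\ \frac{\theta\,\bar c/\underline c}{1-\max_i\kappa_i}\Big\}. \tag{6}$$
Formal statements and proofs are in App. A.

**Theorem 4.1 (Informal).** *For every batch size, the shares equal $U(z)$ up to a time-averaged $\ell_1$ error $O(\chi/\sqrt b)$. The constant depends only on $\theta$ and $\bar c/\underline c$. The iterates track the flow*
$$\dot z=-\sum_ia_iU_i(z)\nabla h_i(z). \tag{7}$$

Four consequences follow.

- **The law covers long tails.** If the $\kappa_i$ stay away from $1$, Eq. (6) bounds the error independently of $C$ and $\pi$. Every class may be absent from most batches.
- **Shared parameters triple the focal exponent.** For $\theta=1$, Eq. (7) is $\dot z=-\frac1{3M}\nabla\sum_i\pi_it_i^3$. The implicit regularizer is therefore $\sum_i\pi_i(1-\pi_i)^{3\gamma}h_i^3$.
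- **Private parameters remove the frequencies.** If $c_i<\max_lc_l$, then $U_i\le\theta/(1-c_i/\max_lc_l)$. As $\theta\to0$, Eq. (7) becomes the gradient flow of $\max_ia_ih_i$ wherever the maximizer is unique.
- **The head need not dominate.** Suppose $(1-\theta)c_i>c':=\max_{l\ne i}c_l$. Then $(1-\theta)c_i\le\Lambda\le U_ic_i+(1-U_i)c'$ gives
$$U_i\ge\frac{(1-\theta)c_i-c'}{c_i-c'},$$
a bound that does not involve $\pi_i$.

### 4.3 Condensation on a Rare Class

The last bound cannot describe a class with $b\pi_i\ll1$, because such a class is usually absent. We now treat this case.

Let $\theta<1$. Add a class $\star$ of frequency $\pi_\star$ and multiply the other frequencies by $1-\pi_\star$. Compute $\Lambda$ and $M$ from the original $C$ classes and frequencies, and put $\kappa_\star=(1-\theta)c_\star/\Lambda$. For a standard normal $Z$, let
$$\alpha(s)=E\frac{Z^2}{1+sZ^2},\qquad \beta(s)=E\frac{Z^2}{\sqrt{1+sZ^2}}.$$
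For $\kappa>1$, the equation $\beta(s)=\kappa\alpha(s)$ has a unique root (App. A.5). Set $\Omega(\kappa)=s\alpha(s)\in(0,1)$ at this root.

**Theorem 4.2 (Informal).** *For a vanishingly rare class and a large batch, the share is asymptotic to*
$$U_\star=\begin{cases}\pi_\star\,\dfrac{\theta c_\star}{M(1-\kappa_\star)},&\kappa_\star<1,\\[2mm] b\,\pi_\star\,\Omega(\kappa_\star),&\kappa_\star>1.\end{cases} \tag{8}$$

A bounded change in the weight of a rare class can thus multiply its share by a factor of order $b$.

## 5. Case Studies

Both studies are exact calculations from the limiting law. We report no experiments.

### 5.1 The Critical Focal Exponent

Let $\theta<1$ and $C\ge2$, and consider a point where all $h_i=1$. Then $c_i=(1-\pi_i)^{2\gamma}$. As $\gamma$ goes from $0$ to $\infty$, $\Lambda$ moves continuously from $1$ to $0$. So some $\gamma_c>0$ gives $\Lambda=1-\theta$.

An added rare class of the same trace has $c_\star\to1$, so $\gamma_c$ places it exactly at the threshold of Thm. 4.2. For $C$ equally frequent classes,
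$$\gamma_c=\frac{\log(1-\theta)}{2\log(1-1/C)}.$$

For arbitrary frequencies, Eq. (4) at $\gamma_c$ becomes
$$U_i=\frac\theta M\cdot\frac{\pi_i}{(1-\pi_i)^{-2\gamma_c}-1}.$$
The mean value theorem then gives
$$(1-\pi_i)^{2\gamma_c+1}\le\frac{2\gamma_cM}\theta\,U_i\le1.$$
Hence **all classes with $(2\gamma_c+1)\pi_i\le\varepsilon$ have the same equilibrium share up to a factor $1-\varepsilon$**, however different their frequencies are.

This comes from the shape of the focal weight. For a general weight $a(\pi)$ with $a(0+)=1$, the critical shares are proportional to $\pi a^2/(1-a^2)$. This has a finite positive limit at $\pi=0$ exactly when $a$ has a finite negative slope there.

### 5.2 A Head–Tail Trade-off

Take two classes with $\mathrm{IR}=\pi_1/\pi_2>1$. Let $h_1=e^z$ and $h_2=e^{-z}$ on a sufficiently large interval, so that flattening one class sharpens the other. Put $r=t_2/t_1$. Both predictions of Sec. 3.2 select $r=\mathrm{IR}$.

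At a rest point of Eq. (7) we have $U_1t_1=U_2t_2$, so Eq. (5) gives $\Lambda=t_1t_2$. Eq. (4) then yields
$$\mathrm{IR}=r^2\,\frac{r-(1-\theta)}{1-(1-\theta)r},$$
with numerator and denominator positive. The right side is increasing on that range, so there is at most one rest point.

By Eq. (4), $U_2t_2/(U_1t_1)$ is at most $r^3/\mathrm{IR}$ for $r\le1$ and at least $r^3/\mathrm{IR}$ for $r\ge1$. Thus $r$ increases when $r\le1$ and decreases when $r>\mathrm{IR}^{1/3}$. The flow converges to a ratio $r^*$ with
$$1<r^*\le\min\{\mathrm{IR}^{1/3},\ 1/(1-\theta)\}.$$
With focal weights, $h_2/h_1=r\,\mathrm{IR}^{-\gamma}$. The classes end equally flat when $\gamma=\log r^*/\log\mathrm{IR}\le1/3$.

**Table 1.** The trade-off at $\mathrm{IR}=100$.

| Regime | Final $h_2/h_1$ at $\gamma=0$ | $\gamma$ giving $h_1=h_2$ |
|---|---|---|
| Objective (3), or $b=1$ | 100 | 1 |
| Flow (7), $\theta=1$ | 4.64 | 1/3 |
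| Flow (7), $\theta=1/2$ | 1.90 | 0.14 |

In this example, mini-batch SAM removes most of the imbalance in sharpness before any weights are applied.

## 6. Conclusion

In our model, mini-batch Focal-SAM divides its perturbation by a selection–mutation law. The law determines the flow along the minima, the threshold for rare classes, and a focal exponent that equalizes the tail. The proof assumes isotropic blocks, fresh samples, a shared block much larger than each private block, and a vanishing step size. General covariances and finite training sets remain open.

# Appendix

## A. Proofs of the Theorems

### A.1 Framework of the Proof

**Goal.** Bound the time average of $\|\hat S-U\|_1$.

1. Rescale the update near the minima (Lem. A.1).
2. Express the shares and the mean increments through the block norms (Lem. A.2).
3. Show that the time-averaged law of the block norms satisfies balance equations (Lem. A.3).
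4. Show that every solution of these equations has shares close to $U$ (Lem. A.4).

Throughout, $K$ denotes constants that depend only on $\theta$ and $\bar c/\underline c$. Constants in $O(\cdot)$ do not depend on $\eta,d,D$ or the state. We write $t_j$ for $t_{y_j}$, and likewise for other class quantities, and $j\in i$ for $y_j=i$.

### A.2 Proof of Lem. A.1 and Lem. A.2

Put
$$X=\frac{b\,x}{\eta\lambda\rho},\qquad G=\sum_jt_je_je_j^\top,\qquad u=\frac{GX}{\|GX\|},\qquad \phi_j=\langle e_j,u\rangle.$$

**Lemma A.1.** *Let $D>b$. There is a chain with $X_0\ne0$ almost surely that satisfies*
$$X^+=X-Gu+O\Big(\frac{\sqrt\eta}{1+\|X\|}\Big),\qquad z^+=z-\tau\Big[\sum_j\phi_j^2\nabla t_j+O(\sqrt\eta)\Big]. \tag{9}$$
*With probability tending to one as $\eta\to0$, it agrees with Focal-SAM up to step $N$, and $\hat S_i=E[\sum_{j\in i}\phi_j^2\mid w]+O(\sqrt\eta)$ at all these steps.*

*Proof.* The increment of $x_0$ lies in the span of $\zeta_1,\dots,\zeta_b$. This span almost surely does not contain a given nonzero vector. So $x_0$ stays nonzero, and $Gx\ne0$ almost surely.

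We have $b\nabla_xL_B^\gamma=Gx$ and $\|\nabla_zL_B^\gamma\|=O(x^\top Gx)=O(\|x\|\|Gx\|)$. Hence $\hat\epsilon=(0,\rho u)+O(\|x\|)$. The batch gradients vanish at $x=0$ and are Lipschitz on $\{\|x\|\le1+\rho\}$. For $\|x\|\le1$, the bracket in Eq. (2) therefore equals
$$\lambda\nabla L_B^\gamma(z,\rho u)+O(\|x\|).$$
This gives Eq. (9) with both errors $O(\eta\|X\|)$, which suffices when $\|X\|\le\eta^{-1/4}$. Define the new chain by deleting the errors when $\|X\|>\eta^{-1/4}$.

It remains to bound the probability of reaching this level. We follow Hajek (1982). The increments of $X$ are bounded, and
$$\|X^+\|^2-\|X\|^2=-2\|GX\|+O(1).$$
Also $EG\succeq\nu I$ for some $\nu>0$ independent of $\eta$ and $z$, so $E\|GX\|\ge\nu\|X\|$. The mean increment of $\|X\|$ is thus at most $-\nu+O(1/\|X\|)$.

Consequently there are $\sigma,A>0$, independent of $\eta$, with
$$E[e^{\sigma\|X^+\|}\mid w]\le e^{\sigma\|X\|}+A.$$
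By optional stopping, the probability of reaching the level by step $N$ is at most $(e^{\sigma\|X^0\|}+AN)e^{-\sigma\eta^{-1/4}}$, which tends to zero. ∎

From now on we work with this chain. Let $d_0=D$ and $d_i=d$ for $i\ge1$, and put
$$q_l=\frac{b\|X_l\|^2}{d_l},\qquad v_i=\theta q_0+(1-\theta)q_i.$$
By Eq. (9),
$$q_l^+-q_l=\frac b{d_l}\big(\Delta_l+O(\sqrt\eta)\big),\qquad \Delta_l=\|(Gu)_l\|^2-2\langle X_l,(Gu)_l\rangle. \tag{10}$$

Take independent labels $y_j\sim\pi$ and standard normals $Z_j$, and set $R^2=\frac1b\sum_jc_jv_jZ_j^2$. Define the following functions of $(c,q)$:
$$\begin{aligned}
S_i&=E\,\frac1b\sum_{j\in i}\frac{c_iv_iZ_j^2}{R^2},\\
F_i&=(1-\theta)\,E\,\frac1b\sum_{j\in i}c_iZ_j^2\Big(\frac{c_iv_i}{R^2}-\frac{2q_i}R\Big)\qquad(i\ge1),\\
F_0&=\theta\,E\,\frac1b\sum_jc_jZ_j^2\Big(\frac{c_jv_j}{R^2}-\frac{2q_0}R\Big).
\end{aligned} \tag{11}$$
Since $R\ge\sqrt{c_jv_j/b}\,|Z_j|$, they are continuous on $\{q_0>0\}$, and $F_l=O(1+\sqrt{q_l})$.

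**Lemma A.2.** *We have $E[\Delta_l^2\mid w]=O(1+q_l)$. There is also $\delta$, tending to zero as $d,D\to\infty$, such that at every state with $q_0>0$,*
$$\Big|E\Big[\sum_{j\in i}\phi_j^2\,\Big|\,w\Big]-S_i\Big|\le\delta,\qquad \big|E[\Delta_l\mid w]-F_l\big|\le\delta(1+\sqrt{q_l}).$$

*Proof.* Condition on the labels. Let $Z_j'=\sqrt D\langle\zeta_j,X_0/\|X_0\|\rangle$. Define $Z_j''$ in the same way from $d$, $\xi_j$ and $X_{y_j}$, using any unit vector if $X_{y_j}=0$. These variables are independent, have second moment one, and converge in law to standard normals. Put
$$g_j=t_j\Big(\sqrt{\theta q_0}\,Z_j'+\sqrt{(1-\theta)q_{y_j}}\,Z_j''\Big).$$
If $\Gamma$ is the Gram matrix of the $e_j$, then $\phi=\Gamma g/\sqrt{g^\top\Gamma g}$. Moreover,
$$\Delta_0=\theta\Big\|\sum_jt_j\phi_j\zeta_j\Big\|^2-2\sqrt{\theta q_0/b}\,\sum_jt_j\phi_jZ_j'.$$
The formula for $\Delta_i$ is the same with $1-\theta,q_i,\xi_j,Z_j''$ and sums over $j\in i$. Since $|\phi_j|\le1$, the second-moment bound follows.

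Inner products between distinct samples tend to zero in probability. We claim that the means of $\phi_j^2$, $\phi_jZ_j'$ and $\phi_jZ_j''$ approach their values for Gaussian $Z',Z''$ and $\Gamma=I$, uniformly in the state.

To see this, take any sequence of states. As $\phi$ is unchanged by scaling $q$, normalize $\max_jv_j=1$. Pass to a subsequence on which the coefficients of $g$ converge. The limiting Gaussian vector $g$ is almost surely nonzero. The continuous mapping theorem and uniform integrability show that both sets of means have the same limits, which proves the claim.

In the Gaussian case, put $Z_j=g_j/\sqrt{c_jv_j}$. Then $\phi_j=g_j/(\sqrt bR)$, and
$$E[Z_j'\mid Z]=\sqrt{\theta q_0/v_j}\,Z_j,\qquad E[Z_j''\mid Z]=\sqrt{(1-\theta)q_{y_j}/v_j}\,Z_j.$$
Substitution gives Eq. (11). ∎

### A.3 Proof of Lem. A.3 and Lem. A.4

In this subsection $\theta<1$. Let $\underline q=\theta\underline c^2/(32\bar c)$. Call a law $\mu$ of $(c,q)$ **balanced** if $q_0\ge\underline q$ almost surely and
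$$E_\mu\sum_i\pi_i\sqrt{c_iv_i}\le\bar c,\qquad E_\mu[F_l\mid c,q_0,q_l]=0\quad(0\le l\le C). \tag{12}$$
Let $\bar\mu$ be the law of $(c(z^n),q^n)$ for $n$ uniform on $\{0,\dots,N-1\}$.

**Lemma A.3.** *Along any sequence with $d\to\infty$, $D/d\to\infty$ and $\eta D\to0$, the laws $\bar\mu$ are tight, $\bar\mu(q_0\le\underline q)\to0$, and every limit point is balanced.*

*Proof.* **Tightness.** We have $R\ge\frac1b\sum_j\sqrt{c_jv_j}|Z_j|$ and $E|Z_j|\ge\frac12$. Therefore
$$\sum_lF_l=\sum_ic_iS_i-2ER\le\bar c-\sum_i\pi_i\sqrt{c_iv_i}.$$
The time average of the mean increment of $\|X\|^2$ is at least $-\|X^0\|^2/N$, which tends to zero. By Lem. A.2,
$$(1-O(\delta))\,E_{\bar\mu}\sum_i\pi_i\sqrt{c_iv_i}\le\bar c+o(1).$$
This proves tightness and the moment bound in Eq. (12).

**Balance.** Let $g(c,q_0,q_l)$ be smooth with bounded support, and put $f=-\int_{q_l}^\infty g\,dq_l$. In one step, $c$ moves by $O(\eta)$ and each $\sqrt{q_l}$ by $O(d^{-1/2})$. So $f$ changes only when $(q_0,q_l)$ lies in a fixed bounded set.

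Taylor's formula, Eq. (10) and Lem. A.2 give, uniformly in the state,
$$\frac{d_l}b\,E[f^+-f\mid w]=gF_l+O\big(\delta+\sqrt\eta+\eta D+1/d+d/D\big).$$
The term $d/D$ accounts for the motion of $q_0$ when $l\ge1$. The time average of the left side telescopes to $O(D/N)=o(1)$. Hence $E_{\bar\mu}[gF_l]\to0$.

**Boundary.** Since $R^2\ge\theta q_0\cdot\frac1b\sum_jc_jZ_j^2$, we have
$$F_0\ge\theta\underline c-2\sqrt{\theta\bar cq_0}\ge\theta\underline c/2\qquad\text{for }q_0\le2\underline q.$$
Take $l=0$ and $g\ge0$ supported in $[0,2\underline q]$, with $g=1$ on $[0,\underline q]$. This gives $\bar\mu(q_0\le\underline q)\to0$.

Each $gF_l$ is bounded, and it is continuous for $q_0>0$. So $E_\mu[gF_l]=0$ for every limit point $\mu$. As $F_l$ is $\mu$-integrable, Eq. (12) follows. ∎

The next lemma is the main step. Put
$$Y=\frac R{\sqrt{Mq_0}},\qquad m=\frac{2\sqrt{Mq_0}}\Lambda.$$
Let $\mathbb E$ average over $(y_j,Z_j)$ and over the conditional law of $\mu$ given $(c,q_0)$.

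**Lemma A.4.** *If $\mu$ is balanced and $b\ge3$, then for almost every $(c,q_0)$,*
$$\mathbb E\|S-U\|_1+\mathbb E|Y-1|+|m-1|\le K\chi/\sqrt b.$$

*Proof.* Introduce
$$\psi_i=\frac{(1-\kappa_i)v_i}{\theta q_0},\qquad \omega_j=\frac{U_jZ_j^2}{b\,\pi_j},$$
$$P=\sum_j\omega_j,\qquad P_0=\frac1{bM}\sum_jc_jZ_j^2,\qquad Q=\frac1b\sum_jZ_j^2.$$
The variables $P,P_0,Q$ have mean one. By Eq. (4),
$$Y^2=\sum_j\omega_j\psi_j,\qquad U_i=E\sum_{j\in i}\omega_j,\qquad S_i=E\sum_{j\in i}\frac{\omega_j\psi_i}{Y^2}.$$
Also $Y^2\ge\theta P_0\ge Q/K$ and $\psi_i\ge1-\kappa_i$. These bounds, the moment bound in Eq. (12), and $E[1/Q]=b/(b-2)$ make all expectations below finite.

**Step 1: bounding $m$.** Since $q_i-q_0=(v_i-q_0)/(1-\theta)$, Eq. (11) gives
$$\frac{F_0}\theta-\sum_{i\ge1}\frac{F_i}{1-\theta}=\frac{m\Lambda}{1-\theta}E\Big[Y-\frac{P_0}Y\Big],\qquad \frac{F_0}\theta=\sum_ic_iS_i-m\Lambda\,E\frac{P_0}Y.$$
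Balance gives $\mathbb EF_l=0$ for every $l$. Thus
$$\mathbb EY=\mathbb E\frac{P_0}Y,\qquad m\Lambda\,\mathbb EY=\mathbb E\sum_ic_iS_i. \tag{13}$$
The first identity and $Y^2\ge\theta P_0$ give $\mathbb EY\le\theta^{-1/2}$. It also gives
$$\mathbb EY=\tfrac12\mathbb E[Y+P_0/Y]\ge E\sqrt{P_0}\ge1/K.$$
Both $\Lambda$ and $\sum_ic_iS_i$ lie in $[\underline c,\bar c]$, so $1/K\le m\le K$.

**Step 2: an exact dissipation identity.** In the new variables,
$$\frac{F_i}\Lambda=E\sum_{j\in i}\omega_j\Big[\kappa_i\psi_i\Big(\frac1{Y^2}-\frac mY\Big)-\frac mY(1-\kappa_i)(\psi_i-1)\Big].$$
Multiply by $(\psi_i-1)/(\kappa_i\psi_i)$, which is a bounded function of $(c,q_0,q_i)$. Sum over $i$ and use Eq. (12). Since $\sum_j\omega_j(\psi_j-1)=Y^2-P$, we obtain
$$m\mathcal E_2=\mathbb E\Big[(Y^2-P)\Big(\frac1{Y^2}-\frac mY\Big)\Big],\qquad \mathcal E_2:=\mathbb E\sum_j\frac{\omega_j}Y\,\frac{(1-\kappa_j)(\psi_j-1)^2}{\kappa_j\psi_j}.$$

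Define
$$\mathcal E_1:=\mathbb E\big[(1+Y)(Y^{-1}-1)^2\big]=-\mathbb E\big[(Y^2-1)(Y^{-2}-Y^{-1})\big].$$
By Eq. (13) and $EP_0=EP$,
$$\mathbb E\frac{Y^2-P}Y=\mathbb E\big[(P_0-P)(Y^{-1}-1)\big].$$
Now split $Y^{-2}-mY^{-1}=(Y^{-2}-Y^{-1})+(1-m)Y^{-1}$. The last three displays combine to give
$$\mathcal E_1+m\mathcal E_2=\mathbb E\Big[\Big(\frac{1-P}Y+(1-m)(P_0-P)\Big)\Big(\frac1Y-1\Big)\Big]. \tag{14}$$

**Step 3: the right side is small.** We have $\operatorname{Var}P\le3\chi/b$ and $\operatorname{Var}P_0\le K/b$. The direction of a standard Gaussian vector is independent of its length, so $P/Q$ is independent of $Q$. Thus $E[P/Q]=1$ and $E[P^2/Q]=EP^2/EQ^2\le EP^2$. It follows that
$$\mathbb E\frac{(1-P)^2}{Y^2}\le K\,E\frac{(1-P)^2}Q\le K\Big(\frac2{b-2}+\frac{3\chi}b\Big).$$
By Cauchy–Schwarz, the right side of Eq. (14) is at most $K\sqrt{\mathcal E_1\chi/b}$. With Step 1, this gives
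$$\mathcal E_1+\mathcal E_2\le K\chi/b.$$

**Step 4: from dissipation to shares.** Both $S$ and $U$ sum to one, so $\|S-U\|_1=2\sum_i(U_i-S_i)_+$. For $\psi,Y>0$,
$$(1-\psi/Y^2)_+\le2(1-\sqrt\psi/Y)_+\le2|1-1/Y|+2(1-\psi)_+/Y.$$
Using $(1-\psi_j)_+^2\le(\psi_j-1)^2/(\kappa_j\psi_j)$ and Cauchy–Schwarz, we get
$$\mathbb E\|S-U\|_1\le4\sqrt{\mathcal E_1\,EP^2}+4\Big(\mathcal E_2\,\mathbb E\sum_j\frac{\omega_j}{(1-\kappa_j)Y}\Big)^{1/2}.$$
Here $EP^2\le2\chi$. Also $1/(1-\kappa_i)=U_i/(\theta p_i)\le KU_i/\pi_i$, so the last expectation is at most $K\chi\,E\sqrt Q\le K\chi$. This proves the bound on the shares.

Finally, $\mathbb E|Y-1|\le\sqrt{\mathcal E_1\,\mathbb EY}$. Eq. (13) and Eq. (5) give $|m\,\mathbb EY-1|\le K\,\mathbb E\|S-U\|_1$. Together these bound $|m-1|$. ∎

### A.4 Proof of Thm. 4.1

**Theorem A.5 (Formal version of Thm. 4.1).** *Let $\theta\in(0,1]$. There is $K=K(\theta,\bar c/\underline c)$ such that for all $C,\pi,b,\lambda,\rho,T$,*
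$$\operatorname{Lim}\ \frac1N\sum_{n<N}E\,\frac{\|\hat S^n-U(z^n)\|_1}{\chi(z^n)}\le\frac K{\sqrt b}.$$
*Let $z(\cdot)$ solve Eq. (7) from $z^0$, and let $L$ be the Lipschitz constant of its right side. Then*
$$\operatorname{Lim}\ E\min\Big\{1,\max_{n\le N}\|z^n-z(n\tau)\|\Big\}\le\frac{KTe^{LT}}{\sqrt b}\,\sup_z\chi(z)\,\sup_{i,z}\|\nabla t_i(z)\|.$$

*Proof.* Choose a sequence attaining the relevant Lim, with $\eta$ so small that $\eta D\to0$ and the event of Lem. A.1 has probability tending to one. Both random quantities in the statement are bounded at fixed $b$, so we may use the modified chain. By Lem. A.2, we may also replace $\hat S$ by $S$.

If $\theta=1$, then all $v_i=q_0$. With $\omega_j$ and $P$ as above, $S_i=E\sum_{j\in i}\omega_j/P$. Hence, at every state,
$$\|S-U\|_1\le E|P-1|\le\sqrt{3\chi/b}.$$

If $\theta<1$, pass to a balanced limit by Lem. A.3. The function $\|S-U\|_1/\chi$ is bounded, and it is continuous for $q_0>0$. Lem. A.4 gives the first claim for $b\ge3$. For $b\le2$ it is trivial.

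For the second claim, Eq. (9) and Lem. A.2 give
$$z^{n+1}=z^n-\tau\Big[\sum_iS_i^n\nabla t_i(z^n)+\mathcal M^n+O(\delta+\sqrt\eta)\Big],$$
where the $\mathcal M^n$ are bounded martingale differences. By Doob's inequality, their cumulative effect is $O(\tau\sqrt N)=o(1)$ in mean. The discrete Grönwall inequality yields
$$E\max_{n\le N}\|z^n-z(n\tau)\|\le e^{LT}\sup_{i,z}\|\nabla t_i\|\cdot\tau\sum_{n<N}E\|S^n-U(z^n)\|_1+o(1).$$
The first claim bounds the sum. ∎

### A.5 Proof of Thm. 4.2

First we check that $\Omega$ is well defined. Let $J=\beta/\alpha$. Then $J(s)$ is the mean of $\sqrt{1+x}$ under the density proportional to
$$x^{1/2}(1+x)^{-1}e^{-x/(2s)},\qquad x>0.$$
Its derivative with respect to $-1/(2s)$ is $\operatorname{Cov}(x,\sqrt{1+x})>0$. Also $J(0)=1$. Finally, $J(s)\to\infty$ because $\alpha(s)\le1/s$ and $\sqrt s\,\beta(s)\to E|Z|$. So $J$ is a continuous increasing bijection from $[0,\infty)$ to $[1,\infty)$.

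**Theorem A.6 (Formal version of Thm. 4.2).** *Fix $\theta<1$, the original frequencies, and $\varepsilon>0$. The weights may depend on $\pi_\star$, provided all $c_i$ and $c_\star$ lie in $[\underline c,\bar c]$. Let $\mathcal B$ be the expected fraction of steps $n<N$ at which $|\kappa_\star-1|\ge\varepsilon$ and $|\hat S_\star^n/U_\star-1|>\varepsilon$. Then*
$$\lim_{b\to\infty}\ \limsup_{\pi_\star\to0}\ \operatorname{Lim}\ \mathcal B=0.$$

*Proof.* Let $\mu$ be balanced for the enlarged model. Write $o_P(1)$ for convergence to zero in probability as $\pi_\star\to0$ and then $b\to\infty$, uniformly over such $\mu$. By Lem. A.1–A.3 and the portmanteau theorem, it suffices to show that $S_\star/U_\star=1+o_P(1)$ on $\{|\kappa_\star-1|\ge\varepsilon\}$.

Put
$$V=\Lambda^2/4,\qquad W=\frac1b\sum_{j\ge2}c_jv_jZ_j^2,\qquad \varepsilon_0(c,q)=E|V/W-1|.$$
Since $q_0\ge\underline q$, we have $V/W\le Kb/\sum_{j\ge2}Z_j^2$. The right side is bounded in $L^2$ for $b\ge6$.

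**Step 1: the rest of the batch is nearly deterministic.** Let $\pi_\star\to0$ at fixed $b$. The marginals of $\mu$ on the original coordinates are tight by Eq. (12).

A batch contains $\star$ with probability at most $b\pi_\star$. So, uniformly in $q_\star$, each original $F_l$ differs from its value without $\star$ by $o(1)(1+\sqrt{q_l})$, and $\varepsilon_0$ differs by $o(1)$. Every limit of the marginals is therefore balanced for the original model. The means of $\varepsilon_0$ converge too, since it is bounded and continuous.

For these limits, Lem. A.4 and Eq. (6) show that $m\to1$ and $R^2/V=m^2Y^2\to1$ in probability as $b\to\infty$. By exchangeability, $E[1-W/R^2]=1/b$, so $W/V\to1$ in probability as well. With the $L^2$ bound, we conclude that
$$E_\mu\varepsilon_0\to0,\qquad Mq_0/V=1+o_P(1). \tag{15}$$

**Step 2: a scalar equation.** Let $s=c_\star v_\star/(bV)$. By exchangeability,
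$$S_\star=\pi_\star c_\star v_\star A,\qquad F_\star=(1-\theta)\pi_\star c_\star(c_\star v_\star A-2q_\star B),$$
where, with $Z$ independent of $W$,
$$A=E\frac{Z^2}{W+sVZ^2},\qquad B=E\frac{Z^2}{\sqrt{W+sVZ^2}}.$$
For $x\ge0$, both $(V+x)/(W+x)$ and its square root are within $|V/W-1|$ of $1$. Thus $A$ and $B$ equal $\alpha(s)/V$ and $\beta(s)/\sqrt V$ up to relative error $\varepsilon_0$, for every $s$.

Now apply $E_\mu[F_\star\mid c,q_0,q_\star]=0$. By Eq. (15), both $\varepsilon_0$ and its conditional mean are $o_P(1)$. With $\upsilon=\theta q_0/v_\star\in(0,1]$, we obtain
$$(1-\upsilon)J(s)=\kappa_\star+o_P(1),\qquad \upsilon s=\frac{\theta c_\star}{bM}\big(1+o_P(1)\big),$$
$$S_\star=b\pi_\star\,s\alpha(s)\big(1+o_P(1)\big).$$

**Step 3: the two phases.** Suppose $\kappa_\star\le1-\varepsilon$. Since $J\ge1$, we have $\upsilon\ge\varepsilon-o_P(1)$, and hence $s=o_P(1)$. Then $J(s)$ and $\alpha(s)$ tend to $1$, and $\upsilon=1-\kappa_\star+o_P(1)$. This gives the first case of Eq. (8).

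Suppose $\kappa_\star\ge1+\varepsilon$. Then $J(s)\ge1+\varepsilon-o_P(1)$, so $s$ stays away from zero and $\upsilon=o_P(1)$. Since $\kappa_\star$ is bounded, $s=J^{-1}(\kappa_\star)+o_P(1)$. This gives the second case. ∎
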